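# Structural Accessibility of Networked Relative Coupling Systems with Nonlinear Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies networks of identical, known, real analytic control-affine subsystems, coupled through odd analytic functions of output differences. Edges may be directed or undirected, and only their weights are unknown. We ask when such a network is strongly accessible from almost all states for almost all weights. For single-input-single-output subsystems with nonconstant output, and with at least one undriven vertex, we show that this holds exactly when the subsystem is accessible, every vertex is input-reachable, and the subsystem has no fixed mode. A fixed mode is a first-order linear filter that the subsystem applies internally to both its input and its output. It cannot occur if the coupling function is nonlinear. Unlike in the linear theory, observability is neither necessary nor sufficient. For right-invertible subsystems with $r$ channels, weighted equally or differently, the corresponding conditions are sufficient, and they are necessary when fewer than a fraction $1/r$ of the vertices are driven. As an application, unit-speed vehicles running linear heading consensus on an input-reachable graph are globally controllable, positions included, for almost all weights.

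## 1. Introduction

Generators in a grid, vehicles in a flock and coupled oscillators all respond to differences between their own outputs and those of their neighbors. In such a networked relative coupling system (NRCS), the model of one unit is usually known, while the link strengths are not. One wants to know whether the network can be steered from a few vertices for almost all link strengths, and whether this can be decided from the unit and the graph separately.

For linear subsystems these questions were posed by Zhang, Xia and Zhai (2019). They proved that a network of single-input-single-output (SISO) subsystems with an undriven vertex is structurally controllable exactly when the subsystem is controllable and observable and the graph is input-reachable. For multiple-input-multiple-output (MIMO) subsystems, they proved that input-reachability suffices when there are no fixed modes. Zhang et al. (2020) treated undirected graphs, and Commault and Kibangou (2020) treated couplings that are not relative. Xue and Roy (2018) showed that a fixed mode forces a positive fraction of the vertices to be driven.

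The physical systems behind these models are nonlinear. Existing structural theories for nonlinear networks let the dynamics themselves vary. Angulo, Aparicio and Moog (2020) allow any vector field compatible with the graph, and Pickard et al. (2026) give independent coefficients to the monomials of a polynomial field. Other results concern special classes, such as oscillators with polynomial interactions (Cuneo and Eckmann, 2014) and balance equations (Kawano and Cao, 2019). Agrachev, Baryshnikov and Sarychev (2016) proved controllability of finite ensembles with generic vector fields, and of rigid bodies with generic inertias. To our knowledge, no criterion is available when the subsystem is arbitrary, fixed, and repeated at every vertex. The linear proofs rest on the PBH test, whereas a nonlinear network could have invariants that mix all its states and depend on all its weights.

This paper gives such a criterion for strong accessibility, the standard nonlinear counterpart of the Kalman rank condition. For accessible, right-invertible analytic subsystems, input-reachability suffices unless the subsystem contains an exactly linear fixed mode. The criterion is necessary and sufficient for SISO networks with an undriven vertex (Section 4), and for MIMO networks with few driven vertices (Sections 5 and 6). No equilibrium or linearization is assumed. Section 7 treats heterogeneous subsystems and proves global controllability of a vehicle flock.

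The proof isolates the directions that remain available after any finite number of linear constraints is imposed on the Lie brackets of a subnetwork. The rest of the network cannot obstruct these directions. What is left is a finite-dimensional Lie algebra. The dependence on the edge weight forces this algebra to be nilpotent, and nilpotency produces a linear mode.

*Notations:* Analytic means real analytic. A *local function* is a complex-valued analytic function on some nonempty connected open set. A meromorphic function is a quotient of analytic functions, and "span" is taken over the field of real meromorphic functions. For a vector field $Y$, we write $Y\psi=d\psi\,Y$. The symbol $\simeq$ denotes equality, for all states and inputs, up to one additive constant.

## 2. Problem formulation

### 2.1. Motivating example

Consider $N$ unit-speed vehicles with positions $q_i\in\mathbb R^2$ and headings $\theta_i\in\mathbb R$:
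$$\dot q_i=(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=\sum_j l_{ij}(\theta_j-\theta_i)+\delta_iu_i. \tag{1}$$
Controllability of the headings is a classical question (Tanner, 2004). Linear theory is discouraging about the positions. They are unobservable from the exchanged outputs, and the linearization along a common straight motion is uncontrollable. We will see that one steering input can nevertheless control all $3N$ coordinates.

### 2.2. Problem statement

Each vertex $i\in\{1,\dots,N\}$ carries a copy of the subsystem $S$,
$$\dot x_i=f(x_i)+g(x_i)v_i,\qquad y_i=h(x_i). \tag{2}$$
Here $x_i$ lies in a connected open set $M\subseteq\mathbb R^n$, $v_i,y_i\in\mathbb R^r$, and $f$, $g=[g_1,\dots,g_r]$, $h$ are analytic. The interaction is
$$v_i=\sum_{j\ne i}K_{ij}\,\varphi(y_j-y_i)+\delta_iu_i, \tag{3}$$
where $\delta_i\in\{0,1\}$, and $\mathcal I_u=\{i:\delta_i=1\}$ is the set of driven vertices.

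The map $\varphi$ acts componentwise. Each $\varphi_k:\mathbb R\to\mathbb R$ is analytic, odd, and not identically zero. Channel $k$ is *linear* if $\varphi_k$ is linear, and we then rescale $h_k$ so that $\varphi_k(s)=s$. Let $r_0$ be the number of linear channels.

The topology $\mathcal G$ has directed edges $(j,i)$, with weight $K_{ij}$, and undirected edges $\{i,j\}$, with weight $K_{ij}=K_{ji}$. All other $K_{ij}$ vanish. Weights of different edges range independently over a space $\mathcal K$. As in Zhang, Xia and Zhai (2019), there are three interaction fashions:

- (a) SISO: $r=1$ and $\mathcal K=\mathbb R$;
- (b) equally weighted channels: $\mathcal K=\mathbb RI_r$;
- (c) differently weighted channels: $\mathcal K$ consists of all real diagonal matrices.

For an analytic system $\dot\xi=a(\xi,w)$ with unconstrained input $w$, put $a_w=a(\cdot,w)$. Let $\mathfrak L$ be the smallest real space of vector fields that contains all differences $a_w-a_{w'}$ and is closed under brackets with every $a_w$. It is a Lie algebra. We call the system *accessible* if $\mathfrak L$ has full rank at one point, and hence at almost every point. From such a point, the set reachable in any small time $T>0$ has nonempty interior (Sussmann and Jurdjevic, 1972). For linear systems this is controllability.

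**Definition 1.** The NRCS (2)–(3) is *structurally accessible* if it is accessible for some choice of weights.

Minors of brackets are polynomial in the weights. A structurally accessible NRCS is therefore accessible for almost all weights, in particular for almost all positive ones.

**Problem 1.** Given $S$, $\varphi$, $\mathcal G$ and $\mathcal I_u$, decide whether the NRCS is structurally accessible.

## 3. Preliminaries

**Graphs.** The topology is *globally input-reachable* if every vertex is reached by a path from $\mathcal I_u$, undirected edges being usable in both directions. It then has a spanning forest of trees rooted at the driven vertices. The block Laplacian is given by $L_{ij}=-K_{ij}$ for $i\neq j$ and $L_{ii}=\sum_{j\ne i}K_{ij}$. For scalar weights we regard it as an $N\times N$ matrix.

**Right invertibility.** Regard $y,\dot y,\ddot y,\dots$ as functions of $x,v,\dot v,\dots$. The system is *right invertible* if the differentials of all their components are linearly independent over the meromorphic functions (Conte, Moog and Perdon, 2007). In that case $dh$ has generic rank $r$, so $h$ maps every nonempty open set onto a set with interior points.

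**Lemma 1.**

1) If a local function satisfies $\dot\psi\simeq\lambda\psi$ along a system, then $Y\psi=0$ for all $Y\in\mathfrak L$. If the system is accessible, $\psi$ is constant.

2) For a control-affine system, $\operatorname{span}\mathfrak L$ is unchanged by an analytic feedback $v=u+k(\xi)$.

3) An accessible SISO subsystem with nonconstant $h$ is right invertible.

*Proof.* 1) The differences $a_w-a_{w'}$ annihilate $\psi$. If $Y\psi=0$, then $[a_w,Y]\psi=-\lambda Y\psi=0$.

2) The span is the smallest meromorphic subspace that contains the input fields and is stable under brackets with them and with the drift. These requirements are unchanged when function multiples of the input fields are added to the drift.

3) Write $f^kh$ for iterated derivatives along $f$. If $g$ annihilated every $f^kh$, so would all of $\mathfrak L$, and $h$ would be constant. Hence there is a first derivative $y^{(\rho)}$ that depends on $v$. Differentiating a nontrivial relation among the $dy^{(k)}$ in time gives one whose top order $k$ is at least $\rho$. Only its top term contains $dv^{(k-\rho)}$, which is impossible. ∎

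**Fixed modes.** Let $\mathbb V\subseteq\mathbb C^{1\times r}$ be the $r_0$-dimensional space of row vectors supported on the linear channels.

**Definition 2.** Let $\lambda\in\mathbb C$. A local function $\psi$ in $M$ is *$\lambda$-modal with pair* $(\alpha,\beta)\in\mathbb V\times\mathbb V$ if, along $S$,
$$\dot\psi\simeq\lambda\psi+\alpha y+\beta v. \tag{4}$$
Let $\mathcal R_\lambda$ be the set of these pairs. The number $\lambda$ is a *fixed mode* of an accessible subsystem $S$ with respect to $\mathcal K$ if, for every $K\in\mathcal K$, some $\beta\ne0$ satisfies $(\beta K,\beta)\in\mathcal R_\lambda$.

In particular, there is no fixed mode when $r_0=0$.

**Lemma 2.** Let $S$ be accessible.

1) There is a ball $U\subseteq M$ on which every pair of every $\mathcal R_\lambda$ has a modal function. Hence $\mathcal R_\lambda$ is a complex vector space.

2) At most $n$ numbers $\lambda$ admit a pair $(0,\beta)\in\mathcal R_\lambda$ with $\beta\ne0$.

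*Proof.* With $a_v=f+gv$, equation (4) gives
$$g_k\psi=\beta_k,\qquad [a_v,Y]\psi=a_v(Y\psi)-\lambda Y\psi-\alpha\,Yh. \tag{5}$$

1) By (5) and induction, $Y\psi$ extends analytically to $M$ for each $Y\in\mathfrak L$. Fix $Y_1,\dots,Y_n\in\mathfrak L$ that form a frame on a ball $U$. By Cramer's rule, $d\psi$ extends to a meromorphic form $\omega$ on $M$ that is analytic on $U$. The identities $d\omega=0$, $\omega g=\beta$ and $d(\omega f)=\lambda\omega+\alpha\,dh$ extend with it. A primitive of $\omega$ on $U$ satisfies (4).

2) Suppose that distinct $\lambda_0,\dots,\lambda_n$ have such pairs $(0,\beta^{(j)})$, with functions $\psi_j$ on $U$. Choose $e\in\mathbb R^r$ with all $\beta^{(j)}e\neq0$. By (5), the fields $Y_k=\operatorname{ad}_f^k(ge)$ satisfy $Y_k\psi_j=(-\lambda_j)^k\beta^{(j)}e$. For $0\le j,k\le n$ this is a nonsingular matrix. So $n+1$ tangent vectors of $M$ are independent, a contradiction. ∎

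Suppose $S=(A,B,C)$ is linear and controllable, and all channels are linear. Then (5) shows that modal functions are affine. For $d\psi=\mu$, the equation $\alpha=\beta K$ reads $\mu(A-BKC)=\lambda\mu$. Thus Definition 2 extends the fixed modes of Wang and Davison (1973).

Define
$$T_{\lambda,K}:\mathcal R_\lambda\to\mathbb V,\quad(\alpha,\beta)\mapsto\alpha-\beta K,\qquad \Theta_\lambda=\{\tau\in\mathbb C:\ker T_{\lambda,\tau I}\ne0\}.$$
Then $\lambda$ is fixed exactly when no $T_{\lambda,K}$ with $K\in\mathcal K$ is injective. The set $\Theta_\lambda$ is algebraic. So in fashions (a) and (b), it equals $\mathbb C$ if $\lambda$ is fixed and is finite otherwise.

Finally, let $\psi_i$ be $\lambda$-modal with pair $(\alpha_i,\beta_i)$. Along the network, $\Psi=\sum_i\psi_i(x_i)$ satisfies
$$\dot\Psi\simeq\lambda\Psi+\sum_j\Big(\alpha_j-\sum_i\beta_iL_{ij}\Big)y_j+\sum_i\delta_i\beta_iu_i. \tag{6}$$

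## 4. NRCSs with nonlinear SISO subsystems

**Theorem 1.** Suppose $r=1$, $h$ is nonconstant, and $|\mathcal I_u|<N$. The NRCS (2)–(3) is structurally accessible if and only if

1) $S$ is accessible;

2) $\mathcal G$ is globally input-reachable;

3) $S$ has no fixed mode.

Condition 3) always holds if $\varphi$ is nonlinear. If $\varphi(s)=s$, it says that no $\lambda\in\mathbb C$ admits local functions $\psi_0,\psi_1$ with
$$\dot\psi_0\simeq\lambda\psi_0+v,\qquad\dot\psi_1\simeq\lambda\psi_1+y. \tag{7}$$

For a controllable linear SISO system, the fixed modes are the unobservable eigenvalues. So this result contains Theorem 1 of Zhang, Xia and Zhai (2019). It also shows that one Lie rank test, on a leader with a single follower, decides all input-reachable networks with a follower. The next two examples, both with $\varphi(s)=s$, show that observability cannot replace Condition 3).

**Example 1 (observability is not sufficient).** Let $\ddot q=2q\dot q+v$ and $y=\dot q$. This system is feedback equivalent to a double integrator. It is observable, since $h=\dot q$ and $g(fh)=2q$ determine the state. Yet $\psi_0=\dot q-q^2$ and $\psi_1=q$ satisfy (7) with $\lambda=0$.

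**Example 2 (observability is not necessary).** The vehicle in (1), with $y=\theta$, is unobservable. It is accessible, since $g$, $[g,f]$ and $[g,[g,f]]$ are independent. A function $\psi_1$ as in (7) would depend only on $q$ and satisfy $\nabla\psi_1\cdot(\cos\theta,\sin\theta)\simeq\lambda\psi_1+\theta$. This is impossible because $1,\theta,\cos\theta,\sin\theta$ are linearly independent. So there is no fixed mode.

The proof of Theorem 1 needs several intermediate results. We state them for general $r$, since later sections use them too.

A *family* is an analytic system
$$\dot\xi=a(\xi,w,p),\qquad\xi\in X,\quad w\in\mathbb R^r,\quad p\in\mathbb R^d, \tag{8}$$
with $X\subseteq\mathbb R^\nu$ open and connected and $p$ constant. Its algebra $\mathfrak L$ consists of vector fields depending on $(\xi,p)$. The scalars of $\mathfrak L$ are real numbers, not functions of $p$. Spans are taken over the meromorphic functions of $(\xi,p)$, and a span is *full* if it has dimension $\nu$. The family is accessible if $\operatorname{span}\mathfrak L$ is full, that is, if some member is accessible. A real subspace of $\mathfrak L$ is *cofinite* if it has finite codimension.

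**Lemma 3.** Among the spans of cofinite subspaces there is one, $\mathcal F$, contained in all the others. The space $\mathfrak a=\mathfrak L\cap\mathcal F$ is a cofinite ideal of $\mathfrak L$. It spans $\mathcal F$ and is stable under brackets with every $a_w$.

*Proof.* Take a cofinite $\mathfrak n_0$ whose span $\mathcal F$ has least dimension. If $\mathfrak n$ is cofinite, so is $\mathfrak n\cap\mathfrak n_0$, which must then span $\mathcal F$. Hence $\mathcal F\subseteq\operatorname{span}\mathfrak n$.

Let $Z$ be some $a_w$ or an element of $\mathfrak L$. The space $\{Y\in\mathfrak n_0:[Z,Y]\in\mathfrak n_0\}$ is cofinite, so it spans $\mathcal F$. The Leibniz rule gives $[Z,\mathcal F]\subseteq\mathcal F$. Since $\mathfrak n_0\subseteq\mathfrak a$, all claims follow. ∎

We call $\mathcal F$ the *core* of the family. For instance, $\dot\xi=p(w-\xi)$ has $\mathfrak L=p\,\mathbb R[p]\,\partial_\xi$ and full core, while $\dot\xi=pw$ has zero core.

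**Proposition 1.** Let $\dot z=F(z)+G(z)u$, $w=H(z)$ be an analytic right-invertible system on a connected open set. Feed its output into the family (8). Then the span of the algebra of this cascade contains $\{0\}\oplus\mathcal F$.

The driving system in Proposition 1 need not be accessible.

**Proposition 2.** Suppose the family (8) is accessible, $a$ does not depend on $w$ when $p_1=0$, and the core is not full. Then there are a number $\lambda\in\mathbb C$ and a nonempty open set of parameters with the following property. For each $p$ in that set, there is a nonconstant local function $\Psi(\xi)$ such that $a_w\Psi-\lambda\Psi$ is independent of $\xi$ for every $w$.

*Proof of Propositions 1 and 2.* See the appendix. ∎

**Lemma 4.** Let $Q(\xi)\in\mathbb C$, $b(\xi)\in\mathbb C^{1\times r}$ and $y(\xi)\in\mathbb R^r$ be analytic on a connected open set, with every $y_k$ nonconstant, and let $l\ne0$. Suppose that $Q+l\,b\,\varphi(w-y)$ is independent of $\xi$ for all $w$ in a nonempty open set. Then $b$ is a constant element of $\mathbb V$, and $Q\simeq l\,b\,y$.

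*Proof.* By analyticity the hypothesis holds for all $w$. Differentiating in $w_k$ and then in $\xi$ gives
$$\varphi_k'(s)\,db_k=\varphi_k''(s)\,b_k\,dy_k\qquad\text{for all }s\in\mathbb R.$$
The left side is even in $s$ and the right side is odd, so both vanish. Thus $b_k$ is constant, and $b_k=0$ unless $\varphi_k''\equiv0$. The given expression now equals $Q+lb(w-y)$. ∎

Let $\mathcal T$ be a tree with root $o$, whose edges are undirected or directed away from $o$. Let $S_{\mathcal T}$ be the NRCS on $\mathcal T$ with scalar weights and one input $u$ at the root. We view it as a family $\dot\xi=F+Gu$ parameterized by the weights. Let $\hat S_{\mathcal T}$ be the family with input $w$ obtained by setting
$$u=l_o\,\varphi(w-y_o),$$
where $l_o$ is one more parameter.

**Proposition 3.** Suppose $S$ is accessible and right invertible, and every $\Theta_\lambda$ is finite. Then, for every $\mathcal T$:

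(A) $S_{\mathcal T}$ is accessible.

(B) For each $\lambda$, the following holds for almost all weights. If a local function satisfies
$$\dot\Psi\simeq\lambda\Psi+\alpha y_o+\beta u\quad\text{along }S_{\mathcal T},\qquad\alpha,\beta\in\mathbb V, \tag{9}$$
then on some open set $\Psi=\sum_i\psi_i(x_i)$, with every $\psi_i$ $\lambda$-modal.

(C) $\hat S_{\mathcal T}$ has full core.

*Proof.* We use induction on the number of vertices. For one vertex, (A) and (B) are immediate. We show that (B) and (C) for smaller trees give (A) and (B) for $\mathcal T$, and that these give (C) for $\mathcal T$.

For each child $c$ of the root, let $\mathcal T_c$ be its subtree, with dynamics $\dot\xi_c=F_c+G_cu_c$. Let $l_c$ be the weight of the edge from $o$ to $c$. Put $\sigma_c=1$ if that edge is undirected and $\sigma_c=0$ otherwise. Then
$$v_o=u+\sum_c\sigma_cl_c\varphi(y_c-y_o),\qquad\dot\xi_c=F_c+l_cG_c\varphi(y_o-y_c). \tag{10}$$
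By Lemma 1 we may take $v_o$ as the input. The root then drives the families $\hat S_{\mathcal T_c}$ in cascade. Proposition 1 applies to each child in turn, once the other subtrees are included in the driving system, with their weights as constant states.

*(A).* By Proposition 1 and (C) for the subtrees, the span of the algebra contains all directions in every $\xi_c$. It projects onto all directions in $x_o$, because $S$ is accessible. Hence it is full.

*(B).* Fix $\lambda$. Append the following filters, whose states in $\mathbb C^r$ are treated as real states:
$$\dot\zeta=\lambda\zeta+y_o,\qquad\dot\zeta'=\lambda\zeta'+v_o,\qquad\dot\zeta_c=\lambda\zeta_c+y_c .$$
The first two belong to the root, and $\zeta_c$ belongs to the family of child $c$.

By induction on brackets, the fields in the algebra of this enlarged family have coefficients independent of $\zeta_c$. Dropping their $\zeta_c$-component maps that algebra onto the algebra of $\hat S_{\mathcal T_c}$. The ideal of Lemma 3 is mapped onto a cofinite subspace, whose span is full by (C). Therefore, for each coordinate $\xi_{c,j}$, the enlarged core contains a field
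$$\partial/\partial\xi_{c,j}+\kappa_{c,j}\,\partial/\partial\zeta_c, \tag{11}$$
where $\kappa_{c,j}$ is meromorphic in $\xi_c$ and the weights only.

By Proposition 1, each field (11) is a finite meromorphic combination of elements of the algebra of the whole enlarged system. For almost all weights, none of the denominators involved vanishes identically in the state, every $l_c$ is nonzero, and (B) holds for every subtree. Fix such weights. This choice does not depend on $\Psi$, $\alpha$ or $\beta$.

Suppose (9) holds, and put $\alpha'=\alpha+\sum_c\sigma_cl_c\beta$. Since $\beta\in\mathbb V$, equation (10) gives
$$\dot\Psi\simeq\lambda\Psi+\alpha'y_o+\beta v_o-\sum_c\sigma_cl_c\beta y_c. \tag{12}$$
Thus $\Phi=\Psi-\alpha'\zeta-\beta\zeta'+\sum_c\sigma_cl_c\beta\zeta_c$ satisfies $\dot\Phi\simeq\lambda\Phi$. By Lemma 1, the fields (11) annihilate $\Phi$. This means that $\partial\Psi/\partial\xi_{c,j}=-\sigma_cl_c\beta\kappa_{c,j}$, a function of $\xi_c$ alone. So on a small box,
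$$\Psi=\psi_o(x_o)+\sum_c\Psi_c(\xi_c).$$

Substitute this into (12). The terms involving $\xi_c$ are
$$F_c\Psi_c-\lambda\Psi_c+\sigma_cl_c\beta y_c+l_c\,(d\Psi_c\,G_c)\,\varphi(y_o-y_c), \tag{13}$$
so (13) is independent of $\xi_c$. The values of $y_o$ fill an open set. By Lemma 4, $\beta_c=d\Psi_c\,G_c$ is a constant in $\mathbb V$, and
$$F_c\Psi_c\simeq\lambda\Psi_c+l_c(\beta_c-\sigma_c\beta)y_c.$$
Hence $\Psi_c$ satisfies an equation of the form (9) on $\mathcal T_c$, and it splits as required. Moreover, (13) equals $l_c\beta_cy_o$ up to a constant. So (12) shows that $\psi_o$ is $\lambda$-modal with pair $(\alpha'-\sum_cl_c\beta_c,\ \beta)$.

*(C).* First, $\hat S_{\mathcal T}$ is accessible. Indeed, varying one component of $w$ shows that the span of its algebra contains the corresponding column of $G$. This span is closed under brackets and is stable under $F+l_oG\varphi(-y_o)$. It is therefore stable under $F$ and the columns of $G$, and it is full by (A).

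Suppose the core is not full. Proposition 2, with $p_1=l_o$, gives a number $\lambda$ and an open set of weights. Let $\hat L$ be the Laplacian of $\mathcal T$ with $l_o$ added to its $(o,o)$ entry. Eliminating leaves shows that $\det\hat L$ is the product of $l_o$ and all edge weights. Hence, for each $\tau$, $\det(\hat L-\tau I)$ is a nonzero polynomial in the weights. We can therefore choose weights in the open set such that $l_o\neq0$, (B) holds for $\lambda$, and $\hat L$ has no eigenvalue in the finite set $\Theta_\lambda$.

Let $\Psi$ be the function given by Proposition 2. By Lemma 4, it satisfies (9) with $\alpha=l_o\beta$. By (B), $\Psi=\sum_i\psi_i(x_i)$ with pairs $(\alpha_i,\beta_i)\in\mathcal R_\lambda$. The values of $u$ and of all the $y_j$ jointly fill an open set. Comparing (6) with (9) thus gives $\beta_o=\beta$ and
$$\alpha_j=\sum_i\beta_i\hat L_{ij}\qquad\text{for all }j. \tag{14}$$

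Choose $P$ such that $R=P^{-1}\hat LP$ is upper triangular. The pairs $(\tilde\alpha_k,\tilde\beta_k)=\sum_j(\alpha_j,\beta_j)P_{jk}$ lie in $\mathcal R_\lambda$ and satisfy $\tilde\alpha_k=\sum_{j\le k}\tilde\beta_jR_{jk}$. Since $R_{kk}\notin\Theta_\lambda$, they vanish successively for $k=1,2,\dots$. So all the pairs $(\alpha_i,\beta_i)$ vanish. By Lemma 1, every $\psi_i$ is constant. This contradicts the choice of $\Psi$. ∎

***Proof of Theorem 1.*** For $\varphi(s)=s$, a fixed mode means that $\mathcal R_\lambda$ contains $(l,1)$ for all real $l$. That is, $\mathcal R_\lambda=\mathbb C^2$, which is (7).

(Necessity) The span of the $N$ copies of the algebra of $S$ contains every field $g_k(x_i)$. It is stable under brackets with each $f(x_i)$ and with all function multiples of each $g_k(x_i)$. So it contains the algebra of the network, which gives 1). The vertices that are not input-reachable evolve autonomously, which gives 2). These two arguments hold for every $r$.

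If (7) holds, take both functions on the ball $U$ of Lemma 2, and let $i$ be undriven. The function
$$\Psi=\psi_0(x_i)-\sum_jK_{ij}\big(\psi_1(x_j)-\psi_1(x_i)\big)$$
satisfies $\dot\Psi\simeq\lambda\Psi$. Its derivative along $g(x_i)$ is $1$, so it is not constant. By Lemma 1, the network is inaccessible for all weights.

(Sufficiency) By Lemma 1, $S$ is right invertible, and by 3) every $\Theta_\lambda$ is finite. Take a spanning forest rooted at the driven vertices, and give all other edges weight zero. By Proposition 3(A), each tree is accessible for suitable weights. The trees are uncoupled and have separate inputs, so the network is accessible. ∎

## 5. Nonlinear MIMO subsystems with equally weighted channels

**Theorem 2.** Let $\mathcal K=\mathbb RI_r$, and let $S$ be right invertible. The NRCS (2)–(3) is structurally accessible if $S$ is accessible, $\mathcal G$ is globally input-reachable, and $S$ has no fixed mode. If $N>r_0|\mathcal I_u|$, these conditions are also necessary.

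When all channels are nonlinear, we have $r_0=0$. Accessibility of $S$ and input-reachability are then necessary and sufficient on every graph.

*Proof.* Sufficiency follows from Proposition 3 as in Theorem 1, and the first two conditions were shown there to be necessary.

Let $\lambda$ be a fixed mode, so that $\Theta_\lambda=\mathbb C$. For a complex $N\times N$ matrix $L$, consider the linear equations
$$(\alpha_j,\beta_j)\in\mathcal R_\lambda,\qquad\alpha_j=\sum_i\beta_iL_{ij},\qquad j=1,\dots,N. \tag{15}$$
A left eigenvector $e$ of $L$ with eigenvalue $\tau$, together with a nonzero pair $(\tau\beta,\beta)\in\mathcal R_\lambda$, gives the solution $(\alpha_j,\beta_j)=e_j(\tau\beta,\beta)$. So the solution space has dimension at least $N$ when $L$ is diagonalizable. By upper semicontinuity of nullity, this holds for every $L$.

Requiring $\beta_i=0$ for $i\in\mathcal I_u$ adds at most $r_0|\mathcal I_u|<N$ equations. A nonzero solution remains, and it has some $\beta_i\ne0$. By (6), the corresponding nonconstant function satisfies $\dot\Psi\simeq\lambda\Psi$. Lemma 1 completes the proof. ∎

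This count is the one used by Xue and Roy (2018, Lemma 5) for linear subsystems. The linear sufficiency theorem of Zhang, Xia and Zhai (2019) needs no invertibility. For nonlinear subsystems, that hypothesis cannot be dropped.

**Example 3.** Take three linear channels, and the subsystem
$$\dot q=s,\qquad\dot s=v_1,\qquad\dot e=v_3-qv_2-sv_1,\qquad y=(q,\,s,\,qs),$$
where subscripts denote channels. It is accessible, because $g_1$, $g_3$ and $[f,g_1]$ are independent. It is not right invertible.

Suppose $\psi$ has pair $(l\beta,\beta)$. Then $\partial_e\psi=\beta_3$ and $-q\beta_3=\beta_2$, so $\beta_2=\beta_3=0$ and $\psi=\beta_1s+\chi(q)$. Equation (4) gives $\chi'=\lambda\beta_1$ and $(\lambda^2+l)\beta_1=0$. Hence there is no fixed mode.

Nevertheless, at every undriven vertex $i$ we have $\dot e_i=\sum_jl_{ij}(q_j-q_i)(s_j-s_i)$, where $K_{ij}=l_{ij}I$. So $e_i-\frac12\sum_jl_{ij}(q_j-q_i)^2$ is conserved for all weights.

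## 6. Nonlinear MIMO subsystems with differently weighted channels

**Theorem 3.** Let $\mathcal K$ be the space of diagonal matrices, and let $S$ be right invertible. The NRCS (2)–(3) is structurally accessible if $S$ is accessible, $\mathcal G$ is globally input-reachable, and $S$ has no fixed mode with respect to $\mathcal K$. If $N>r_0|\mathcal I_u|$, these conditions are also necessary.

*Proof.* (Sufficiency) By Lemma 2, $T_{\lambda,0}$ is injective for all but finitely many $\lambda$. For each exceptional $\lambda$, the map $T_{\lambda,K}$ is injective for almost all $K\in\mathcal K$. Choose an invertible $K_0\in\mathcal K$ that works for all the exceptions.

For every $\lambda$, the map $T_{\lambda,\tau K_0}$ is now injective at $\tau=0$ or at $\tau=1$. So it is injective for all but finitely many $\tau\in\mathbb C$. Restrict the weights to $K_{ij}=l_{ij}K_0$, and replace $g$ by $gK_0$ and $u_i$ by $K_0^{-1}u_i$. The new subsystem has the pairs $(\alpha,\beta K_0)$ with $(\alpha,\beta)\in\mathcal R_\lambda$. All its sets $\Theta_\lambda$ are therefore finite, and Theorem 2 applies.

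(Necessity) Only the fixed mode condition remains. We use Rado's theorem (see Murota, 2000). It states that, for finitely many nonempty finite sets $E_k$ of vectors, the largest rank of a system with one vector from each set is
$$\min_J\Big(|J|+\operatorname{rank}\bigcup_{k\notin J}E_k\Big).$$

Let $\lambda$ be fixed. For each linear channel $k$, let $E_k$ consist of the $k$th coordinates of $\alpha$ and of $\beta$, viewed as functionals on $\mathcal R_\lambda$. If some selection had rank $\dim\mathcal R_\lambda$, so would generic real combinations within each $E_k$, and some $T_{\lambda,K}$ would be injective. Hence there is a set $J$ of linear channels such that the subspace $\mathcal R'\subseteq\mathcal R_\lambda$ of pairs supported on $J$ has dimension greater than $|J|$. For linear subsystems, this is the criterion of Anderson and Clements (1981).

The blocks $L_{ij}$ are diagonal. On $(\mathcal R')^N$, the system (15) thus has $N|J|$ equations in at least $N(|J|+1)$ unknowns. Its solution space has dimension at least $N$, and we conclude as in Theorem 2. ∎

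A mass joined to its neighbors by springs and dampers has several outputs but only one input direction, so it is not right invertible. Such subsystems also admit an exact criterion.

**Corollary 1.** In fashion (c), suppose $g_1=\dots=g_r$, all channels are linear, $h$ is nonconstant, and $|\mathcal I_u|<N$. The NRCS is structurally accessible if and only if $S$ is accessible, $\mathcal G$ is globally input-reachable, and no $\lambda$ admits local functions with
$$\dot\psi_0\simeq\lambda\psi_0+\mathbf 1^\intercal v,\qquad\dot\psi_k\simeq\lambda\psi_k+h_k(x)\quad(k=1,\dots,r).$$

*Proof.* If these functions exist, put $\psi=(\psi_1,\dots,\psi_r)^\intercal$. For an undriven vertex $i$, the function $\psi_0(x_i)-\sum_j\mathbf 1^\intercal K_{ij}(\psi(x_j)-\psi(x_i))$ obstructs accessibility as in Theorem 1.

Conversely, $\psi_0$ exists for only finitely many $\lambda$, by Lemma 2. For each of them, the real rows $\kappa$ with $(\kappa,0)\in\mathcal R_\lambda$ form a proper subspace. Choose $\kappa$ outside these subspaces with $\kappa h$ nonconstant. The weights $K_{ij}=l_{ij}\operatorname{diag}(\kappa)$ give a SISO network with output $\kappa h$, to which Theorem 1 applies. ∎

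## 7. Heterogeneous subsystems and application examples

**Corollary 2.** Let each vertex carry its own analytic subsystem $S_i$ with $r$ channels. Suppose every $S_i$ is accessible, right invertible, and without fixed modes with respect to $\mathcal K$, and $\mathcal G$ is globally input-reachable. If $r=1$, or if all edges are directed, the network is structurally accessible.

*Proof.* In fashion (c), one matrix $K_0$ serves all subsystems, so we may assume scalar weights. The proof of Proposition 3 used the identity of the subsystems only to show that, for almost all weights, (14) forces all pairs to vanish.

In a directed tree, (14) reads $\alpha_j=l_j\beta_j-\sum_cl_c\beta_c$. Here $l_j$ is the weight entering $j$, and $c$ runs over the children of $j$. Choose each $l_j$ outside the finite set $\Theta_\lambda$ of $S_j$. The pairs then vanish from the leaves upward.

If $r=1$, each pair has the form $t_i(a_i,b_i)$, for a nonzero $(a_i,b_i)$ that does not depend on the weights. Then (14) reads $t\,(\operatorname{diag}(a)-\operatorname{diag}(b)\hat L)=0$. As a polynomial in the weights, the determinant of this matrix has top-degree part equal to a nonzero multiple of the principal minor of $\hat L$ on $\{i:b_i\ne0\}$. By the matrix-tree theorem, that minor is positive for positive weights. So $t=0$ for almost all weights. ∎

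**Example 4 (power network).** Let generators exchange the power $l_{ij}\sin(\theta_j-\theta_i)$ over a connected undirected graph. Let each generator be any accessible analytic model of the form (2), with injected power as its input and a nonconstant angle as its output. Since the sine is nonlinear, there are no fixed modes. By Corollary 2, one input at any vertex makes the network accessible for almost all susceptances. Neither observability nor a synchronous operating point is needed.

For the motivating example, accessibility can be upgraded to controllability.

**Theorem 4.** Suppose $\mathcal G$ is globally input-reachable. For almost all weights, the flock (1) can be steered from any state in $\mathbb R^{3N}$ to any other, in some finite time, by a piecewise continuous input.

*Proof.* By Example 2 and Theorem 1, the flock is accessible for almost all weights. Fix such weights. The headings form a linear quotient system, which is accessible and hence controllable.

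Let $\Gamma\subseteq\mathbb R^{2N}$ be the set of position displacements produced by inputs that take $\theta$ from $0$ back to $0$. Concatenating inputs shows that $\Gamma+\Gamma\subseteq\Gamma$.

Next, $\Gamma$ contains a ball $B(\gamma_0,\rho)$. The rank condition depends only on $\theta$, so we may steer from $0$ to a heading vector where it holds. The set reachable from there contains a product $O_\theta\times O_q$ of open sets. Fix a point of $O_\theta$ and one input that takes it to $0$. This places a translate of $O_q$ in $\Gamma$.

Adding $\pi$ to all headings preserves the heading dynamics and reverses all velocities. Let $\gamma_1$ be the displacement of a fixed trip from $0$ to $\pi\mathbf 1$ and back. Inserting a loop at $\pi\mathbf 1$ shows that $\gamma_1-\Gamma\subseteq\Gamma$. For every integer $k\ge1$, it follows that
$$\Gamma\supseteq B(k\gamma_0,k\rho)+(\gamma_1-k\gamma_0)=B(\gamma_1,k\rho).$$
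Hence $\Gamma=\mathbb R^{2N}$. To join two states, steer the headings to $0$, run a loop with the required displacement, and steer the headings to their target. ∎

## 8. Conclusions

For right-invertible analytic subsystems with $N>r_0|\mathcal I_u|$, structural accessibility of an NRCS is decided by the graph and the subsystem separately. Besides inaccessibility of the subsystem and lack of input-reachability, the only obstruction is an exactly linear fixed mode. Nonlinear coupling in every channel removes it.

We have not decided MIMO networks that have a fixed mode and $N\le r_0|\mathcal I_u|$. For MIMO subsystems that are not right invertible, Example 3 shows that further obstructions exist. Global controllability requires more than accessibility and has been proved here only for the flock.

## Appendix: Proofs of Propositions 1 and 2

***Proof of Proposition 1.*** Let $\mathcal D$ be the span of the algebra of the cascade. Let $\mathcal D^\perp$ be its annihilator among meromorphic forms in $dz$ and $d\xi$. All differentials are taken with $p$ fixed. Let $\rho$ be the rank of the pairing between $\mathcal D^\perp$ and $\{0\}\oplus\mathcal F$. We must show that $\rho=0$.

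Attach $\mu>\dim z$ copies of the family to the same driving system, with independent states $\xi_j$ and parameters $p^{(j)}$. Write them together as $\dot\Xi=b(\Xi,w,P)$. We work over the meromorphic functions of $z,\Xi,P$ and finitely many of $u,\dot u,\dots$. Time differentiation acts on forms by $(c\,d\chi)^{\cdot}=\dot c\,d\chi+c\,d\dot\chi$.

*Step 1: all but $\dim z$ of the annihilating forms avoid $dz$.* Let $\hat F$ and $\hat G_k$ be the drift and the input fields of the cascade, and let $\mathcal L$ denote the Lie derivative. For $\eta\in\mathcal D^\perp$,
$$\dot\eta=\mathcal L_{\hat F}\eta+\sum_ku_k\mathcal L_{\hat G_k}\eta+\sum_k\eta(\hat G_k)\,du_k.$$
The last sum vanishes, and the Lie derivatives lie in $\mathcal D^\perp$. So the span $\mathcal P$ of the $\mu$ copies of $\mathcal D^\perp$ is finite-dimensional and stable under time differentiation.

Let $\mathcal X$ be the span of $d\Xi$, and let $\mathcal W$ be the span of $dw,d\dot w,\dots$. By right invertibility, all these forms are independent. The space $\mathcal X\oplus\mathcal W$ is stable, and hence so is $\mathcal P'=\mathcal P\cap(\mathcal X\oplus\mathcal W)$.

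Suppose an element of $\mathcal P'$ had a nonzero $\mathcal W$-part, of top order $k$. Its derivatives would have top orders $k+1,k+2,\dots$, contradicting finite dimension. Thus $\mathcal P'=\mathcal P\cap\mathcal X$. Since $\mathcal P$ involves only $dz$ and $d\Xi$,
$$\dim\mathcal P/\mathcal P'\le\dim z. \tag{16}$$

*Step 2: $\mathcal P'$ annihilates the algebra of the copies with free input $w$.* This step is the known equivalence of the variational and Lie rank conditions (see Sontag, 1992; Fliess et al., 1997). We include the argument.

By right invertibility, the meromorphic functions of independent variables $\Xi,P,w,\dot w,\dots$ embed in our field. For a column $E$ of such functions, set $\nabla E=\dot E-(\partial b/\partial\Xi)E$. Let $\mathcal C$ be the span, over those functions, of the columns of all the matrices $\nabla^k(\partial b/\partial w)$, $k\ge0$.

For $\eta\in\mathcal P'$, the $dw$-part of $\dot\eta$ is $\eta(\partial b/\partial w)\,dw$, and it vanishes by Step 1. Also $(\eta(E))^{\cdot}=\dot\eta(E)+\eta(\nabla E)$. By induction on $k$, $\mathcal P'$ annihilates $\mathcal C$.

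Let $\partial_k$ denote differentiation with respect to the $k$th time derivative of a given component of $w$. A basis of $\mathcal C$ involves finitely many variables, so $\mathcal C$ is $\partial_k$-stable for large $k$. It is also $\nabla$-stable, and $\partial_k\nabla-\nabla\partial_k=\partial_{k-1}$ for $k\ge1$. Hence it is stable under every $\partial_k$.

Apply $\partial_k$ to a vector of the reduced echelon basis of $\mathcal C$. The result lies in $\mathcal C$ and has zero pivot entries, so it is zero. This basis therefore depends only on $(\Xi,P)$. Let $\mathcal C_0$ be its span over the meromorphic functions of $(\Xi,P)$.

Let $\gamma(\Xi,P)$ be an analytic covector annihilating $\mathcal C_0$. Then $\gamma\,\partial b/\partial w=0$, so $\gamma(b_w-b_{w'})=0$, where $b_w=b(\cdot,w,\cdot)$. For $E\in\mathcal C_0$, we also have $\gamma[b_w,E]=\gamma\nabla E=0$. So $\mathcal C_0$ contains the differences $b_w-b_{w'}$ and is stable under every $b_w$. It therefore contains
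$$\big(Y(\xi_1,p^{(1)}),\dots,Y(\xi_\mu,p^{(\mu)})\big)\qquad\text{for all }Y\in\mathfrak L.$$

*Step 3: counting.* Write $\gamma=(\gamma_1,\dots,\gamma_\mu)$, and freeze the variables of all copies except the $j$th. The fields $Y\in\mathfrak L$ that vanish at the $\mu-1$ frozen points form a cofinite subspace. It is annihilated by $\gamma_j$, so $\gamma_j$ annihilates $\mathcal F$ by Lemma 3. The frozen points and $\gamma$ were arbitrary. Hence $\mathcal F^{\oplus\mu}\subseteq\mathcal C_0$, and $\mathcal P'$ annihilates $\mathcal F^{\oplus\mu}$.

The pairing of $\mathcal P$ with $\mathcal F^{\oplus\mu}$ is block diagonal on generators, so its rank is $\mu\rho$. By (16), $\mu\rho\le\dim z<\mu$. Thus $\rho=0$. ∎

***Proof of Proposition 2.*** We use the fact that longer brackets carry higher powers of a gain, which is familiar from ensemble control (Li and Khaneja, 2009).

*Step 1: $\mathfrak L/\mathfrak a$ is nilpotent.* Put $\mathfrak L^1=\mathfrak L$ and $\mathfrak L^{k+1}=[\mathfrak L,\mathfrak L^k]$. The differences $a_w-a_{w'}$ are divisible by $p_1$ in the analytic sense, and brackets do not differentiate $p$. So every element of $\mathfrak L^k$ is divisible by $p_1^k$.

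Choose a basis $Z_1,\dots,Z_e\in\mathfrak a$ of $\mathcal F$. The real linear map $Y\mapsto Y\wedge Z_1\wedge\dots\wedge Z_e$ on $\mathfrak L$ has kernel $\mathfrak a$. Its image is thus a finite-dimensional space of analytic multivector fields. The subspaces of that image consisting of multiples of $p_1^k$ decrease with $k$, and their intersection is zero. One of them must be zero. Hence $\mathfrak L^k\subseteq\mathfrak a$ for some $k$.

*Step 2: the span of $\mathfrak b=\mathfrak a+\mathfrak L^2$ is not full.* This is the usual Frattini argument. Suppose $\mathfrak b$ has rank $\nu$ at a point $s=(\xi,p)$. The subalgebra $\mathfrak h=\mathfrak a+\{Y\in\mathfrak L:Y(s)=0\}$ then satisfies $\mathfrak L=\mathfrak h+\mathfrak L^2$.

If $\mathfrak L=\mathfrak h+\mathfrak L^k$, then $\mathfrak L^2\subseteq\mathfrak h+\mathfrak L^{k+1}$, and so $\mathfrak L=\mathfrak h+\mathfrak L^{k+1}$. By Step 1, $\mathfrak L=\mathfrak h$. Thus $\mathfrak a$ has rank $\nu$ at $s$, although the core is not full. This is a contradiction.

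*Step 3: a linear mode.* Differentials are again taken with $p$ fixed. Let $\Omega$ be the complex space of closed meromorphic forms $\omega$ in $d\xi$ such that $\omega(\mathfrak b)=0$ and $\omega(Y)$ is independent of $\xi$ for all $Y\in\mathfrak L$.

We first show that $\Omega\ne0$. By accessibility and Step 2, there is a basis $Y_1,\dots,Y_\nu\in\mathfrak L$ of the full span with $\mathfrak b\subseteq\operatorname{span}(Y_1,\dots,Y_{\nu-1})$. Let $\omega$ be the element of the dual basis with $\omega(Y_\nu)=1$. Since $\omega$ annihilates $\mathfrak L^2$ and is constant on each $Y_i$,
$$d\omega(Y_i,Y)=Y_i\big(\omega(Y)\big)\qquad\text{for all }Y\in\mathfrak L.$$
Taking $Y=Y_j$ gives $d\omega=0$. The same identity then shows that every $\omega(Y)$ is independent of $\xi$.

Let $a_0$ be the field for $w=0$. For $\omega\in\Omega$ and $Y\in\mathfrak L$,
$$(\mathcal L_{a_0}\omega)(Y)=-\omega([a_0,Y]).$$
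The space $\mathfrak b$ is stable under $\operatorname{ad}a_0$, so $\mathcal L_{a_0}$ preserves $\Omega$. Let $\chi$ be the characteristic polynomial of $-\operatorname{ad}a_0$ on the finite-dimensional real space $\mathfrak L/\mathfrak b$. Its coefficients are real numbers, independent of $p$. The form $\chi(\mathcal L_{a_0})\omega$ annihilates $\mathfrak L$, so it is zero. Factoring $\chi$ over $\mathbb C$ yields a root $\lambda$ and a nonzero $\omega\in\Omega$ with $\mathcal L_{a_0}\omega=\lambda\omega$.

Cartan's formula gives $d(\omega(a_0))=\lambda\omega$. Since $a_w-a_0\in\mathfrak L$, we obtain $d(\omega(a_w))=\lambda\omega$ for all $w$. Choose a product of balls in $X\times\mathbb R^d$ on which $\omega$ is analytic and nowhere zero. For each $p$ in the second ball, a primitive $\Psi$ of $\omega$ on the first ball has the required property. ∎

## References

Agrachev, A., Baryshnikov, Yu., Sarychev, A. (2016). Ensemble controllability by Lie algebraic methods. arXiv:1603.07133.

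Anderson, B. D. O., Clements, D. J. (1981). Algebraic characterization of fixed modes in decentralized control. *Automatica*, 17.

Angulo, M. T., Aparicio, A., Moog, C. H. (2020). Structural accessibility and structural observability of nonlinear networked systems. *IEEE Transactions on Network Science and Engineering*, 7. arXiv:1812.04961.

Commault, C., Kibangou, A. (2020). Generic controllability of networks with identical SISO dynamical nodes. *IEEE Transactions on Control of Network Systems*, 7.

Conte, G., Moog, C. H., Perdon, A. M. (2007). *Algebraic Methods for Nonlinear Control Systems*, 2nd ed. Springer.

Cuneo, N., Eckmann, J.-P. (2014). Controlling general polynomial networks. *Communications in Mathematical Physics*, 328.

Fliess, M., Lévine, J., Martin, P., Rouchon, P. (1997). A remark on nonlinear accessibility conditions and infinite prolongations. *Systems & Control Letters*, 31.

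Kawano, Y., Cao, M. (2019). Structural accessibility and its applications to complex networks governed by nonlinear balance equations. *IEEE Transactions on Automatic Control*, 64.

Li, J.-S., Khaneja, N. (2009). Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control*, 54.

Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.

Pickard, J., Mao, X., Yang, S., Chen, C. (2026). Structural controllability of large-scale hypergraphs. arXiv:2603.19955.

Sontag, E. D. (1992). Universal nonsingular controls. *Systems & Control Letters*, 19.

Sussmann, H. J., Jurdjevic, V. (1972). Controllability of nonlinear systems. *Journal of Differential Equations*, 12.

Tanner, H. G. (2004). On the controllability of nearest neighbor interconnections. *43rd IEEE Conference on Decision and Control*.

Wang, S.-H., Davison, E. J. (1973). On the stabilization of decentralized control systems. *IEEE Transactions on Automatic Control*, 18.

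Xue, M., Roy, S. (2018). Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems. arXiv:1805.01995.

Zhang, Y., Xia, Y., Gao, H., Zhang, G. (2020). Structural controllability of undirected diffusive networks with vector-weighted edges. arXiv:2003.03981.

Zhang, Y., Xia, Y., Zhai, D. (2019). Structural controllability of networked relative coupling systems. arXiv:1911.06450.
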